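# The Price of Linearity in Online Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a class of linear operators between Hilbert spaces can be learned at the optimal rate, under squared loss, by a learner that itself predicts with linear operators. If a subset of the unit $p$-Schatten ball, $2<p\le\infty$, has minimax regret $R$, we show that some linear learner has regret $O(R+\sqrt{T^{1-2/p}R})$. We construct classes attaining this bound up to a constant. For $p\le2$, linearity costs at most a constant factor and an additive $O(\log T)$. At $p=\infty$, we obtain a class of finite-rank contractions with minimax regret $\Theta(\log T)$ on which every linear learner, and every polynomial learner of fixed degree, has regret $\Omega(\sqrt{T\log T})$. Sequential uniform convergence fails for this class, which answers a question of Raman, Subedi and Tewari. Polynomial gaps also occur in the batch setting and for convex classes.

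## 1 Introduction

Many maps between function spaces that one would like to learn from data are linear, such as solution operators of linear differential equations and regularized inverses in imaging. When the benchmark is a class of linear operators, it is natural to fit a linear operator too. Least squares, ridge regression, mirror descent and exponential weights all do so. It is therefore useful to know what this choice can cost.

Raman, Subedi and Tewari (2024), henceforth RST, studied operator learning in the adversarial online setting. They proved that the unit $p$-Schatten ball has minimax regret $\Theta(T^{1-1/p})$ for $p\ge2$, and noted that mirror descent attains this rate. They also found a class that has regret $O(\sqrt{T\log T})$ although sequential uniform convergence fails. The operators in that class have unbounded norms, and RST asked whether a uniform bound on the operator norm makes the two properties equivalent.

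We show that it does not, and that the failure has an algorithmic consequence. Call a learner *linear* if it chooses a linear operator before seeing each instance and predicts with it. The operator need not belong to the class or obey any norm constraint. Mirror descent is linear, and so is the learner in RST's separation. Our contributions are as follows.

1. For a subset of the unit $p$-Schatten ball with minimax regret $R$, some linear learner has regret $O(R+\sqrt{T^{1-2/p}R})$ if $p>2$, and $O(R+\log T)$ if $p\le2$.
2. For every $p>2$, this bound is attained at $R\asymp\log T$ and at every sublinear rate $R\asymp T^\alpha$ with $0<\alpha\le1-2/p$. Thus a polynomial gap is possible exactly when $p>2$. The lower bound also holds for polynomial predictors. At $p=\infty$ the construction answers RST's question and extends to the batch setting.
3. Convexity does not remove the gap. For each $T$, there is a convex class of contractions with minimax regret $O(T^{2/3})$ on which linear learners, and hence all proper learners, have regret $\Omega(T^{5/6})$.

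Contribution (1) rests on a one-sided martingale inequality over the Schatten ball that has no logarithmic factor. Contributions (2) and (3) use the fact that the median of three numbers lies between any two of them. This lets one piecewise linear map compete with exponentially many operators, because an operator can differ from the map only on instances where it pays a penalty. We impose the penalty through output directions private to each hypothesis, a device that RST adapted from Natarajan (1989).

### 1.1 Related Works

The closest separations concern scalar regression in the batch setting. Shamir (2015) proved lower bounds for proper linear predictors that grow with the radius of the class. Vaškevičius and Zhivotovskiy (2023) showed that constrained least squares can be suboptimal by the square root of the dimension. They also observed that variants of the nonlinear forecaster of Vovk (2001) and Azoury and Warmuth (2001) escape Shamir's bound. Mourtada, Vaškevičius and Zhivotovskiy (2021) point out that nonlinearity is necessary when the covariates are unrestricted. In these separations the comparators can take values much larger than the labels. Here instances, labels and operators all have norm at most one, and the gap is in the exponent of the horizon.

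The cost of properness has also been studied for logistic regression (Hazan, Koren and Levy, 2014; Foster et al., 2018), multiclass classification (Daniely and Shalev-Shwartz, 2014) and online classification (Hanneke, Livni and Moran, 2021; Chase and Mehalel, 2026). Our lower bounds exclude the whole linear span of the class. Learnability without uniform convergence is known in stochastic convex optimization (Shalev-Shwartz et al., 2010). Batch upper bounds for Schatten balls are due to Tabaghi, de Hoop and Dokmanić (2019).

## 2 Preliminaries

### 2.1 Hilbert Space Basics

Let $\mathcal V,\mathcal W$ be real, separable, infinite-dimensional Hilbert spaces with closed unit balls $\mathcal X,\mathcal Y$. We write $w\otimes v$ for the operator $x\mapsto\langle v,x\rangle w$. For a compact operator $f$, the norm $\|f\|_p$ is the $\ell_p$ norm of its singular values, and
$$\mathcal F_p=\{f:\mathcal V\to\mathcal W \text{ compact and linear}:\ \|f\|_p\le1\}.$$
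Using radius $c$ for both $\mathcal Y$ and $\mathcal F_p$ multiplies all our bounds by $c^2$. The positive and negative parts of a self-adjoint matrix $Z$ are $Z_+,Z_-\succeq0$. A *polynomial map of degree at most $D$* has the form $F(x)=\sum_{k=0}^DA_k(x,\dots,x)$, where $A_k:\mathcal V^k\to\mathcal W$ is $k$-linear.

### 2.2 Online Learning

In round $t\in[T]$ the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in\mathcal W$, and then sees $y_t\in\mathcal Y$. Write $\ell_t(u)=\|u-y_t\|^2$. Learners know $T$ and may randomize. The minimax regret of a nonempty class $\mathcal F$ is
$$R_T(\mathcal F)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T}}\mathbb E\Big[\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t))\Big].$$
Projecting onto $\mathcal Y$ never increases the loss, so requiring $\hat y_t\in\mathcal Y$ would not change this quantity.

**Definition (Linear and Polynomial Learners).** A learner has *degree $D$* if, before seeing $x_t$, it chooses a polynomial map $F_t$ of degree at most $D$, and then predicts $F_t(x_t)$. It is *linear* if every $F_t$ is linear. Restricting the infimum above to these learners defines $R_T^{(D)}(\mathcal F)$ and $R_T^{\rm lin}(\mathcal F)$.

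Thus $R_T\le R_T^{(D)}\le R_T^{\rm lin}$ for $D\ge1$. The sequential Rademacher complexity of the loss class is
$$\mathrm{Rad}_T(\mathcal F)=\sup_{x,y}\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\sigma_t\|f(x_t(\sigma_{<t}))-y_t(\sigma_{<t})\|^2,$$
where the $\sigma_t$ are independent uniform signs. For bounded losses, sequential uniform convergence is equivalent to $\mathrm{Rad}_T(\mathcal F)=o(T)$ (Rakhlin, Sridharan and Tewari, 2015).

We use two standard guarantees.

- **Exponential weights.** The loss is $1/8$-exp-concave on $\mathcal Y$. Given $N$ experts predicting in $\mathcal Y$, the weighted average forecaster therefore has regret at most $8\ln N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).
- **Projected gradient descent.** On a closed convex set of diameter $\Delta$ in a Hilbert space, with gradients $\nabla_t$ of norm at most $G$, the iterates $\beta_t$ satisfy $\sum_t\langle\nabla_t,\beta_t-\beta\rangle\le\Delta G\sqrt T$ for every $\beta$ in the set (Zinkevich, 2003).

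## 3 When Linear Learners Suffice

We first bound the price of linearity for an arbitrary subset of a Schatten ball. For $p\in(2,\infty]$, define $q\in[1,\infty)$ by $1/q=1-2/p$.

**Theorem 1 (Upper Bound on the Price of Linearity).** Let $\mathcal F\subseteq\mathcal F_p$ and $R=R_T(\mathcal F)$. If $p\in(2,\infty]$, then
$$R_T^{\rm lin}(\mathcal F)\le1056\,R+96\sqrt{q\,T^{1-2/p}\,R}.$$
If $p\in[1,2]$, then $R_T^{\rm lin}(\mathcal F)\le1136\,R+80\ln(eT)$. Both bounds are achieved by deterministic learners that play contractions.

A linear learner must prepare for every instance that could appear next, while the comparator pays only on those that do appear. The proof has to control the difference, which is the purpose of the following lemma.

**Lemma 2 (One-Sided Uniform Convergence).** Let $p\in(2,\infty]$, and let $(x_t,\mu_t)\in\mathcal X\times\mathcal W$ be adapted to a filtration $(\mathcal C_t)$ on a finite probability space. Put $r_t(f)=\|f(x_t)-\mu_t\|^2$ and $\bar r_t(f)=\mathbb E[r_t(f)\mid\mathcal C_{t-1}]$. Then
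$$\mathbb E\sup_{f\in\mathcal F_p}\sum_{t=1}^T\big(\bar r_t(f)-32\,r_t(f)\big)\le72\,q\,T^{1-2/p}.$$

Both results are proved in Appendix A.

### 3.1 Examples

**Hilbert–Schmidt classes.** The second bound covers every family of integral operators whose kernels have $L^2$ norm at most one, under arbitrary further constraints. It also covers every class of contractions with scalar output. RST suggested that a Vovk–Azoury–Warmuth forecaster might give faster rates for $p<2$. In this range no forecaster can beat the best linear learner, on any subclass, by more than a constant factor and an additive logarithm.

**Classes with large regret.** If $p>2$ and $R\ge T^{1-2/p}$, linear learners are optimal up to a factor depending only on $p$. The full ball $\mathcal F_p$ is in this regime, consistent with the optimality of mirror descent there.

## 4 Lower Bounds for Linear and Polynomial Learners

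We now show that the first bound of Theorem 1 cannot be improved. For $\alpha\in[0,1)$, let $\rho(T)=T^\alpha$ if $\alpha>0$, and $\rho(T)=\ln(eT)$ if $\alpha=0$. Then $\rho(1)=1$, $\rho$ is nondecreasing, and $\rho(T)/T$ is nonincreasing.

**Theorem 3 (Lower Bound on the Price of Linearity).** Fix $p\in(2,\infty]$ and $\alpha\in[0,1)$ with $\alpha\le1-2/p$. There is a countable class $\mathcal F\subset\mathcal F_p$ of finite-rank operators such that, for every $T\ge1$:

- (i) $R_T(\mathcal F)\le C_\alpha\,\rho(T)$, where $C_\alpha$ depends only on $\alpha$;
- (ii) $R_T^{(D)}(\mathcal F)\ge\frac1{5D}\sqrt{T^{1-2/p}\rho(T)}$ for every integer $1\le D\le\sqrt{T/\rho(T)}$;
- (iii) $\mathrm{Rad}_T(\mathcal F)\ge\frac3{16}T^{1-2/p}$.

By (i), $R_T(\mathcal F)=O(T^{1-2/p})$, so Theorem 1 gives $R_T^{\rm lin}(\mathcal F)=O(\sqrt{T^{1-2/p}R_T(\mathcal F)})$. Combining this with (i) and (ii) determines both rates, with constants depending on $p$ and $\alpha$:
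$$R_T(\mathcal F)\asymp\rho(T),\qquad R_T^{\rm lin}(\mathcal F)\asymp\sqrt{T^{1-2/p}\rho(T)}.$$
For $p=\infty$ and $\alpha=0$, the class is uniformly bounded, has logarithmic regret, and has $\mathrm{Rad}_T(\mathcal F)\ge3T/16$. The answer to RST's question is therefore negative.

**The construction.** Let $\mathbb F_3$ be the field with three elements. For $m\ge1$, let $I_m\subseteq\mathbb F_3^m$ be the standard basis if $p<\infty$, and all of $\mathbb F_3^m$ if $p=\infty$. The larger index set is needed only in Section 4.1. Vectors of different lengths are regarded as distinct. Choose orthonormal families
$$\{e_{i,j}\}\subset\mathcal V,\qquad\{\psi_i\}\cup\{\psi_{h,i}\}\subset\mathcal W,$$
indexed by $m\ge1$, $i\in I_m$, $j\in\mathbb F_3$ and $h\in\mathbb F_3^m$. Write $x_{i,j}=\langle x,e_{i,j}\rangle$, and let $h\cdot i\in\mathbb F_3$ be the dot product. Set
$$a_m=\tfrac12m^{-1/p},\qquad\kappa_m=\sqrt{\rho(m)/m},\qquad\epsilon_m=\kappa_ma_m.$$
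For $h\in\mathbb F_3^m$, define a *signal* and a *penalty*,
$$g_h(x)=\epsilon_m\sum_{i\in I_m}x_{i,h\cdot i}\,\psi_i,\qquad s_h(x)=a_m\sum_{i\in I_m}(x_{i,h\cdot i}-x_{i,h\cdot i+1})\,\psi_{h,i}.\tag{1}$$
The class $\mathcal F$ consists of the operators $f_h=g_h+s_h$, over all $m$ and $h$.

The nonzero singular values of $g_h$ and $s_h$ are $\epsilon_m$ and $\sqrt2a_m$, each with multiplicity $|I_m|$. Their ranges are orthogonal, so
$$\|f_h\|_p^2=\|g_h^*g_h+s_h^*s_h\|_{p/2}\le\|g_h\|_p^2+\|s_h\|_p^2\le\tfrac14+\tfrac12.$$
Hence $\mathcal F\subset\mathcal F_p$.

The nonlinear map that competes with these operators is
$$\Phi_m(x)=\epsilon_m\sum_{i\in I_m}\operatorname{med}(x_{i,0},x_{i,1},x_{i,2})\,\psi_i.$$
It satisfies $\|\Phi_m(x)\|\le\epsilon_m\|x\|$. The median lies between $x_{i,j}$ and $x_{i,j+1}$ for each $j$, and therefore
$$\|g_h(x)-\Phi_m(x)\|\le\kappa_m\|s_h(x)\|\qquad\text{for all }x\in\mathcal V,\ h\in\mathbb F_3^m.\tag{2}$$

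The first lemma turns (2) into a learner for the signal.

**Lemma 4 (Half the Penalty Pays for the Signal).** Fix $T$. For each $m$ there is a deterministic learner $\mathcal B_m$, with predictions $\hat y_t\in\mathcal Y$, such that for every stream, every $h\in\mathbb F_3^m$ and every $n\le T$,
$$\sum_{t\le n}\big(\ell_t(\hat y_t)-\ell_t(g_h(x_t))\big)\le40\rho(T)+\frac12\sum_{t\le n}\|s_h(x_t)\|^2.$$
The learners with $m>M:=T^{4/(1-\alpha)}$ all coincide.

*Proof.* Write $\kappa=\kappa_m$. All predictions below lie in the ball of radius $1/2$, on which $\ell_t$ is $3$-Lipschitz.

If $m>M$, predict $0$. Since $\epsilon_m\le m^{-(1-\alpha)/4}\le1/T$, the left side is at most $3$.

If $T\le m\le M$, predict $\Phi_m(x_t)$. By (2), round $t$ contributes at most
$$3\kappa\|s_h(x_t)\|\le\tfrac12\|s_h(x_t)\|^2+\tfrac92\kappa^2,$$
and $T\kappa^2\le\rho(T)$.

If $m<T$, we use the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). Call round $t$ *cheap* for $h$ if $\|s_h(x_t)\|\le6\kappa$. Let $u_{t,h}=g_h(x_t)$ on cheap rounds and $u_{t,h}=\Phi_m(x_t)$ otherwise. Start from the uniform distribution $w_1$ on $\mathbb F_3^m$, let $\eta=1/(36\kappa^2)$, and set
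$$\hat y_t=\sum_hw_{t,h}u_{t,h},\qquad c_{t,h}=2\langle\hat y_t-y_t,\,u_{t,h}-\Phi_m(x_t)\rangle,\qquad w_{t+1,h}\propto w_{t,h}(1-\eta c_{t,h}).$$
On cheap rounds $|c_{t,h}|\le3\kappa\|s_h(x_t)\|$, so $\eta|c_{t,h}|\le1/2$ and $\eta c_{t,h}^2\le\|s_h(x_t)\|^2/4$. On other rounds $c_{t,h}=0$.

Compare the total unnormalized weight with that of $h$, using $-z-z^2\le\ln(1-z)\le-z$ for $|z|\le1/2$. Together with convexity of $\ell_t$, this gives
$$\sum_{t\le n}\big(\ell_t(\hat y_t)-\ell_t(u_{t,h})\big)\le\sum_{t\le n}\big(\langle w_t,c_t\rangle-c_{t,h}\big)\le\frac{m\ln3}\eta+\eta\sum_{t\le n}c_{t,h}^2.$$
The first term on the right is $36\rho(m)\ln3\le40\rho(T)$, and the second involves only cheap rounds. On every other round, (2) gives
$$\ell_t(u_{t,h})-\ell_t(g_h(x_t))\le3\kappa\|s_h(x_t)\|\le\tfrac12\|s_h(x_t)\|^2.$$
Adding these bounds proves the lemma. ∎

For the lower bound we use the unit vectors
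$$v_{i,j}=(e_{i,j}+e_{i,j+1}-2e_{i,j+2})/\sqrt6,\qquad j\in\mathbb F_3.$$
Each has median coordinate $1/\sqrt6$, but their sum is zero.

**Lemma 5 (Polynomial Maps Miss the Signal).** For each $D\ge1$ there is a finitely supported random pair $(\theta,\zeta)\in[-1,1]\times\{\pm1\}$ with the following properties. Let $i\in I_m$, $x=\theta v_{i,j}$, $y=\zeta\psi_i$ and $b=\epsilon_m/\sqrt6$.

- (a) If $j$ is uniform and independent of $(\theta,\zeta)$, then $\mathbb E\|F(x)-y\|^2\ge1$ for every polynomial map $F$ of degree at most $D$.
- (b) If $j=h\cdot i$ and $bD\le1$, then $\mathbb E\|f_h(x)-y\|^2\le1-b/D$.

*Proof.* Bernstein's inequality states that $|Q'(0)|\le D\max_{[-1,1]}|Q|$ for real polynomials $Q$ of degree at most $D$. The signed evaluations $Q\mapsto\pm Q(\theta)$, $\theta\in[-1,1]$, form a compact set in a finite-dimensional space, so their convex hull is compact. By separation, it contains the functional $Q\mapsto Q'(0)/D$. Hence some finitely supported pair satisfies $\mathbb E[\zeta Q(\theta)]=Q'(0)/D$ for all such $Q$.

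For (a), let $A_1$ be the linear part of $F$. Then
$$\mathbb E\langle F(x),y\rangle=\frac1{3D}\sum_j\langle A_1(v_{i,j}),\psi_i\rangle=0,$$
while $\|y\|=1$. For (b), we have $s_h(x)=0$ and $g_h(x)=b\theta\psi_i$. The expected loss is $\mathbb E(b\theta-\zeta)^2\le b^2-2b/D+1\le1-b/D$. ∎

*Proof of Theorem 3.*

**Proof of (i).** As in RST, we use experts that switch to a hypothesis once a label points to it. Let $\Pi_h$ be the orthogonal projection onto the range of $s_h$. Say that round $t$ *exposes* $h$ if $\|\Pi_hy_t\|^2>1/T$. These ranges are mutually orthogonal, so each round exposes fewer than $T$ hypotheses.

Create one expert for each distinct learner $\mathcal B_m$ and each $(n,k)\in[T]^2$. It follows $\mathcal B_m$ through round $n$. Afterwards it follows the $k$-th hypothesis exposed in round $n$, in a fixed enumeration of $\mathcal F$, or predicts $0$ if there is none. There are at most $(M+1)T^2$ experts.

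Fix $h\in\mathbb F_3^m$. Let $n$ be the first round exposing $h$, or $n=T$ if there is none. Then $\sum_{t\le n}\|\Pi_hy_t\|^2\le2$. In every round,
$$\begin{aligned}\ell_t(f_h(x_t))&=\ell_t(g_h(x_t))+\|s_h(x_t)\|^2-2\langle s_h(x_t),\Pi_hy_t\rangle\\&\ge\ell_t(g_h(x_t))+\tfrac12\|s_h(x_t)\|^2-2\|\Pi_hy_t\|^2.\end{aligned}$$
Some expert follows $\mathcal B_m$ through round $n$ and $f_h$ afterwards. By Lemma 4, its loss exceeds that of $f_h$ by at most $40\rho(T)+4$. Exponential weights therefore gives
$$R_T(\mathcal F)\le40\rho(T)+4+8\ln\big((M+1)T^2\big)\le C_\alpha\rho(T).$$

**Proof of (ii).** Take $m=T$, and let $i_1,\dots,i_T$ be the standard basis of $\mathbb F_3^T$. Draw $h\in\mathbb F_3^T$ uniformly, along with independent copies $(\theta_t,\zeta_t)$ of the pair in Lemma 5. Present
$$x_t=\theta_tv_{i_t,h_t},\qquad y_t=\zeta_t\psi_{i_t}.$$
The map $F_t$ is independent of $(h_t,\theta_t,\zeta_t)$, so the learner's expected total loss is at least $T$. Since $bD\le\kappa_TD\le1$, the expected total loss of $f_h$ is at most $T-Tb/D$. Some fixed stream therefore forces expected regret at least
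$$\frac{Tb}D=\frac{\sqrt{T^{1-2/p}\rho(T)}}{2\sqrt6\,D},$$
and $2\sqrt6<5$.

**Proof of (iii).** Take $m=T$, $x_t=v_{i_t,0}$ and $y_t=0$. Then $\|f_h(x_t)\|^2$ equals $\epsilon_T^2/6$ if $h_t=0$, and $\epsilon_T^2/6+3a_T^2/2$ if $h_t=1$. Given the signs, choose $h_t=1$ when $\sigma_t=1$, and $h_t=0$ otherwise. This yields $\mathrm{Rad}_T(\mathcal F)\ge\frac34Ta_T^2=\frac3{16}T^{1-2/p}$. ∎

**Remark (Truncation Does Not Help).** Suppose a linear learner projects its predictions onto $\mathcal Y$. Use the instances $v_{i,j}$ with label $y=\psi_i/6$, and let $\hat y^{(j)}$, $j\in\mathbb F_3$, be its three possible predictions. If none is truncated, they sum to zero. Otherwise $\sum_j\|\hat y^{(j)}\|^2\ge1\ge2\sum_j\langle\hat y^{(j)},y\rangle$. In both cases the average loss is at least $1/36$. The comparator loses $(1/6-b)^2\le1/36-b/8$. So the bound (ii) for $D=1$ persists, divided by $8$.

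### 4.1 Lower Bounds in the Batch Setting

A batch learner receives $n$ independent samples from a distribution on $\mathcal X\times\mathcal Y$ and returns a predictor. Its excess risk is the predictor's expected squared loss minus the infimum of that quantity over $\mathcal F$.

**Theorem 6 (Batch Separation).** Let $\mathcal F$ be the class of Theorem 3 with $p=\infty$. Some learner has expected excess risk at most $C_\alpha\rho(n)/n$ under every distribution. If $1\le D\le\sqrt{n/\rho(n)}$, every learner that returns polynomial maps of degree at most $D$ has expected excess risk at least $\frac1{24D}\sqrt{\rho(n)/n}$ under some distribution.

For $\alpha=0$, the two rates are $(\log n)/n$ and $\sqrt{(\log n)/n}$. The proof is in Appendix B.

## 5 A Separation for Convex Classes

Averaging many operators $f_h$ shrinks their penalties, so one might expect the gap to disappear for convex classes. The next result shows that a convex class can still attain the bound of Theorem 1 at $p=\infty$.

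**Theorem 7 (Convexity Does Not Close the Gap).** For every $T$ there is a finite-dimensional compact convex class $\mathcal F\subset\mathcal F_\infty$ with
$$R_T(\mathcal F)\le544\,T^{2/3}\qquad\text{and}\qquad R_T^{\rm lin}(\mathcal F)\ge\tfrac1{14}T^{5/6}.$$

We place copies of (1) on the nodes of a tree. Mixtures of paths are flows. A flow can dilute the penalty at a node only by splitting there, and the total amount of splitting is bounded.

*Proof.* Let $L=\lceil T^{1/3}\rceil$, $k=L^2$ and $\kappa=L^{-1/2}$. Take the rooted tree of depth $L$ in which the children of each internal node are indexed by $\mathbb F_3^k$. We write $w$ for internal nodes, and $u\succ w$ when $u$ is a child of $w$.

Give each $w$ its own copy of (1), on new orthonormal vectors, with the standard basis of $\mathbb F_3^k$ as index set, $a=1/2$ and $\epsilon=\kappa/2$. Let $x_w$ be the projection of $x$ onto the input space of this copy. Denote its median map by $\Phi_w$, and its operators by $g_u,s_u$ for $u\succ w$. Put $d_u=g_u-\Phi_w$. Then
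$$\|g_u(x)\|,\ \|\Phi_w(x)\|\le\tfrac\kappa2\|x_w\|,\qquad\|s_u(x)\|^2\le\tfrac12\|x_w\|^2,\qquad\|d_u(x)\|\le\kappa\|s_u(x)\|.$$

Let $J$ be a linear isometry from the sum of the input spaces into a further orthogonal subspace of $\mathcal W$. For a real vector $\nu$ indexed by the nodes, define
$$G_\nu=\sum_w\sum_{u\succ w}\nu_ug_u,\qquad S_\nu(x)=\sum_w\Big(\tfrac12\nu_wJx_w+\sum_{u\succ w}\nu_us_u(x)\Big).$$
By orthogonality,
$$\|S_\nu(x)\|^2=\sum_w\omega_w^2,\qquad\text{where}\quad\omega_w^2=\tfrac14\nu_w^2\|x_w\|^2+\sum_{u\succ w}\nu_u^2\|s_u(x)\|^2.\tag{3}$$

A *flow* is a vector $\pi\ge0$ with $\pi_{\rm root}=1$ and $\pi_w=\sum_{u\succ w}\pi_u$. Let $\mathcal F=\{G_\pi+S_\pi:\pi\text{ is a flow}\}$, which is a polytope. For $x\in\mathcal X$, the vectors $G_\pi(x)$ and $S_\pi(x)$ are orthogonal, with squared norms at most $1/4$ and $3/4$. So $\mathcal F\subset\mathcal F_\infty$.

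**The lower bound.** Draw a uniformly random path from the root to a leaf, and visit its internal nodes in order. At a node $w$ where the path takes the child indexed by $h$, present for $i=1,\dots,k$ the example
$$x=v_{i,h_i},\qquad y=(\psi_i+Jx)/2,$$
using the copy at $w$. Stop after $T\le Lk$ rounds.

Given the past, $w$ and $i$ are determined and $h_i$ is uniform. So $\langle F_t(x),\psi_i\rangle$ has conditional mean zero when $F_t$ is linear, and the expected loss is at least $1/4$. The unit flow along the path predicts $b\psi_i+Jx/2$, where $b=\kappa/(2\sqrt6)$. Its loss is $(1/2-b)^2\le1/4-b/2$. Since $L\le2T^{1/3}$, the expected regret is at least $Tb/2\ge T^{5/6}/14$.

**The upper bound.** Write $y_t=y_t'+y_t''$, where $y_t'$ is the projection onto the span of the signal vectors $\psi_i$ of all copies. We predict the two components separately.

*Step 1: the penalty component.* Run projected gradient descent over flows on the losses $\beta\mapsto\|S_\beta(x_t)-y_t''\|^2$, with iterates $\beta_t$. A flow is a probability vector on each level, so the set of flows has diameter at most $\sqrt{2L}$. By (3), $\|S_\nu(x_t)\|\le\|\nu\|_2$, so the gradients have norm at most $4$. Keeping the quadratic term in the expansion of the loss, we get for every flow $\pi$
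$$\sum_t\big(\|S_{\beta_t}(x_t)-y_t''\|^2-\|S_\pi(x_t)-y_t''\|^2\big)\le6\sqrt{LT}-\sum_t\|S_{\beta_t-\pi}(x_t)\|^2.\tag{4}$$

*Step 2: the unsplit part of the signal.* For a flow $\pi$ and $u\succ w$, let $\pi_u^\sharp=(2\pi_u-\pi_w)_+$. This lies in $[0,\pi_u]$ and is positive for at most one child of $w$. Define
$$H_\pi(x)=\sum_w\Big(\pi_w\Phi_w(x)+\sum_{u\succ w}\pi_u^\sharp d_u(x)\Big).$$
The summand at $w$ is a combination of $\Phi_w(x)$ and the $g_u(x)$, with nonnegative coefficients summing to $\pi_w$. Hence $\|H_\pi(x)\|\le1/2$ on $\mathcal X$. We claim that for all flows $\beta,\pi$,
$$\|H_\beta(x)-H_\pi(x)\|\le9\kappa\|S_{\beta-\pi}(x)\|.\tag{5}$$
Put $\nu=\beta-\pi$ and fix $w$. First, $\|\nu_w\Phi_w(x)\|\le\kappa\omega_w$. Next, at most two children have $\beta_u^\sharp\ne\pi_u^\sharp$, and each contributes at most $(2|\nu_u|+|\nu_w|)\kappa\|s_u(x)\|\le4\kappa\omega_w$. The summands for different $w$ are orthogonal, so (5) follows from (3).

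*Step 3: the remaining signal.* Let $\phi(x)$ be $x$ together with the medians of all its coordinate triples, so that $\|\phi(x)\|^2\le2$ on $\mathcal X$. Each $d_u(x)$ is a linear function of $\phi(x)$, with squared Hilbert–Schmidt norm $2k\epsilon^2=L/2$. Combining these functions defines a linear operator $A_\pi$ with
$$G_\pi(x)-H_\pi(x)=\sum_w\sum_{u\succ w}(\pi_u-\pi_u^\sharp)\,d_u(x)=A_\pi\phi(x).$$
Let $\lambda_w=\pi_w-\max_{u\succ w}\pi_u$. Since $\pi_u-\pi_u^\sharp=\min(\pi_u,\pi_w-\pi_u)$, the coefficients at $w$ sum to at most $2\lambda_w$. Moreover,
$$\lambda_w^2\le\pi_w\lambda_w\le\pi_w^2-\sum_{u\succ w}\pi_u^2.$$
Summing over $w$ telescopes to $\sum_w\lambda_w^2\le1$. Thus $\|A_\pi\|_2^2\le\sum_w(2\lambda_w)^2L/2\le2L$.

The convex hull of the operators $A_\pi$ is compact and has diameter at most $2\sqrt{2L}$. Its elements satisfy $\|A\phi(x)\|\le1$ on $\mathcal X$. Run a second projected gradient descent on this set, with iterates $A_t$ and losses
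$$A\mapsto\|H_{\beta_t}(x_t)+A\phi(x_t)-y_t'\|^2.$$
The gradients have norm at most $5\sqrt2$, so the regret against $A_\pi$ is at most $20\sqrt{LT}$.

*Step 4: combining.* Predict $\hat y_t=H_{\beta_t}(x_t)+A_t\phi(x_t)+S_{\beta_t}(x_t)$. The benchmark in Step 3 predicts $G_\pi(x_t)+H_{\beta_t}(x_t)-H_\pi(x_t)$. The loss is $5$-Lipschitz on the ball of radius $3/2$. By (5), the benchmark's loss in round $t$ therefore exceeds $\|G_\pi(x_t)-y_t'\|^2$ by at most
$$45\kappa\|S_{\beta_t-\pi}(x_t)\|\le\|S_{\beta_t-\pi}(x_t)\|^2+507\kappa^2.$$
The squared terms cancel against (4). The total regret is at most $26\sqrt{LT}+507\,T/L\le544\,T^{2/3}$. ∎

## 6 Discussion and Open Questions

Consider subsets of $\mathcal F_p$, $p>2$, with minimax regret $O(T^\alpha)$, where $0<\alpha<1-2/p$. Theorems 1 and 3 show that the worst possible regret of the best linear learner has order
$$T^{(1+\alpha)/2-1/p}.$$

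Our convex example depends on the horizon and realizes only one pair of rates. *Is there a convex class with logarithmic minimax regret on which linear learners have polynomial regret?*

In the batch setting we proved a separation for $p=\infty$, but no matching upper bound for general classes. *What is the exact batch price of linearity in $\mathcal F_p$, and is the threshold still $p=2$?*

Finally, the learner in Theorem 1 comes from a minimax argument. An efficient conversion of a given nonlinear learner into a linear one would be of interest.

## Appendix A. Upper Bound Proofs for the Online Setting

### A.1 Proof of Lemma 2

We add just enough regularization to keep a quadratic form strongly convex, and then bound the total added. Tracking an inverse through rank-one updates is familiar from Batson, Spielman and Srivastava (2012) and Mourtada and Rosasco (2022). Step 3 is the trace-exponential method of Tropp (2011), with the identity subtracted as in Minsker (2017).

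Replace $\mathcal V$ by the finite-dimensional span of all possible $x_t$. Restriction does not increase Schatten norms. Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal C_{t-1}]$ and $\Sigma_t=\mathbb E_{t-1}[x_t\otimes x_t]\preceq I$. Starting from $M_0=I$ and $N_0=0$, define
$$M_t'=M_{t-1}+x_t\otimes x_t-\tfrac18\Sigma_t,\qquad\Delta_t=(I-M_t')_+,$$
$$M_t=M_t'+\Delta_t,\qquad N_t=N_{t-1}+\Delta_t.$$
Then $M_t\succeq I$ and $M_t'\succeq\frac78I$. On the space of all linear maps $f:\mathcal V\to\mathcal W$, consider
$$Q_t(f)=\operatorname{tr}\big(f(I+N_t)f^*\big)+\sum_{s\le t}\big(r_s(f)-\tfrac18\bar r_s(f)\big).$$
Its quadratic part is $\operatorname{tr}(fM_tf^*)$, so it has a unique minimizer. Let $Q_t^{\min}$ be its minimum value.

**Step 1: $\mathbb EQ_T^{\min}\ge0$.** Let $g$ minimize $Q_{t-1}$. It is $\mathcal C_{t-1}$-measurable. For any $f$, with $d=\|f-g\|_2$,
$$Q_{t-1}(f)\ge Q_{t-1}^{\min}+d^2,\qquad r_t(f)\ge\tfrac13r_t(g)-\tfrac12d^2,\qquad\bar r_t(f)\le2\bar r_t(g)+2d^2.$$
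Since $\Delta_t\succeq0$, these give
$$Q_t^{\min}\ge Q_{t-1}^{\min}+\tfrac13r_t(g)-\tfrac14\bar r_t(g).$$
The last two terms together have nonnegative conditional mean, and $Q_0^{\min}=0$.

**Step 2: a pathwise bound on $N_T$.** Write $M=M_{t-1}$ and set
$$P_t=(M^{-1}x_t)\otimes(M^{-1}x_t),\qquad\bar P_t=\mathbb E_{t-1}P_t=M^{-1}\Sigma_tM^{-1}.$$
Then $P_t\succeq0$ and $\operatorname{tr}P_t\le1$. The Sherman–Morrison formula gives
$$(M+2x_t\otimes x_t)^{-1}\preceq M^{-1}-\tfrac23P_t.$$
The matrix $B=\frac14M^{-1/2}\Sigma_tM^{-1/2}$ satisfies $0\preceq B\preceq\frac14I$, so $(I-B)^{-1}\preceq I+\frac43B$. Hence
$$(M-\tfrac14\Sigma_t)^{-1}\preceq M^{-1}+\tfrac13\bar P_t.$$
Now $M_t'$ is the average of the two matrices just inverted, and inversion is operator convex. Also $(1-z)_++1/\max(z,1)\le1/z$ for $z>0$. Therefore
$$\Delta_t+M_t^{-1}\preceq(M_t')^{-1}\preceq M_{t-1}^{-1}+\tfrac13\big(\tfrac12\bar P_t-P_t\big).$$
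Let $Z_t=\sum_{s\le t}(\frac12\bar P_s-P_s)$ and $Z=Z_T$. Summing over $t$ gives
$$N_T\preceq I+\tfrac13Z\preceq I+\tfrac13Z_+.\tag{6}$$

**Step 3: $\mathbb E\|Z_+\|_q\le qT^{1/q}$.** Lieb (1973) proved that $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices, for every self-adjoint $H$. Since $0\preceq P_t\preceq I$, we have $e^{-P_t}\preceq I-\frac12P_t$, and so $\log\mathbb E_{t-1}e^{-P_t}\preceq-\frac12\bar P_t$. Jensen's inequality with $H=Z_{t-1}+\frac12\bar P_t$, and monotonicity of the trace exponential, give
$$\mathbb E_{t-1}\operatorname{tr}e^{Z_t}\le\operatorname{tr}e^{Z_{t-1}}.$$
Thus $\mathbb E\operatorname{tr}(e^Z-I)\le0$. Also $\operatorname{tr}Z_-\le T$, because $Z\succeq-\sum_tP_t$. It follows that
$$\mathbb E\operatorname{tr}(e^{Z_+}-I)\le\mathbb E\big[\operatorname{tr}(e^Z-I)+\operatorname{tr}Z_-\big]\le T.$$
For $z\ge0$ and $q\ge1$, we have $(z/q)^q\le(1+z/q)^q-1\le e^z-1$. So $\mathbb E\|Z_+\|_q^q\le q^qT$, which proves the claim.

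**Step 4: conclusion.** By (6) and $Q_T(g)\ge Q_T^{\min}$, every linear map $g$ satisfies
$$\sum_t\bar r_t(g)\le8\Big(\sum_tr_t(g)-Q_T^{\min}+2\|g\|_2^2+\tfrac13\operatorname{tr}(gZ_+g^*)\Big).\tag{7}$$
Let $\tau=T^{1-2/p}=T^{1/q}$. Given $f\in\mathcal F_p$, let $g$ keep the $T$ largest terms of its singular value decomposition. Then $\|f-g\|_\infty\le T^{-1/p}$. Hölder's inequality gives $\|g\|_2^2\le\tau$ and $\operatorname{tr}(gZ_+g^*)\le\|Z_+\|_q$. Moreover,
$$\sum_t\bar r_t(f)\le2\sum_t\bar r_t(g)+2\tau,\qquad\sum_tr_t(g)\le2\sum_tr_t(f)+2\tau.$$
Combining these with (7), we obtain for all $f\in\mathcal F_p$
$$\sum_t\big(\bar r_t(f)-32r_t(f)\big)\le66\tau-16Q_T^{\min}+\tfrac{16}3\|Z_+\|_q.$$
By Steps 1 and 3, the right side has mean at most $72q\tau$. ∎

### A.2 Proof of Theorem 1

We need one more lemma. It is the offset lower bound of Rakhlin and Sridharan (2014), applied after shrinking the instances.

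**Lemma 8 (Rescaled Offset Bound).** Let $(\mathcal G_t)$ be a filtration on a finite probability space. Let $x_t\in\mathcal X$ and $\mu_t,\xi_t\in\mathcal Y$ be $\mathcal G_t$-measurable. Let $\sigma_t$ be a uniform sign that is independent of $\mathcal G_t$ and is $\mathcal G_{t+1}$-measurable. For $0<\delta\le1/2$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_t\Big(\sigma_t\langle\xi_t,f(x_t)-\mu_t\rangle-\delta\|f(x_t)-\mu_t\|^2\Big)\le\frac{R_T(\mathcal F)}\delta.$$

*Proof.* Present the stream $(\delta x_t,\ \delta\mu_t+\sigma_t\xi_t/2)$. Every learner has expected loss at least $\mathbb E\|\xi_t\|^2/4$ in round $t$. By linearity, the loss of $f$ is
$$\delta^2\|f(x_t)-\mu_t\|^2-\delta\sigma_t\langle\xi_t,f(x_t)-\mu_t\rangle+\|\xi_t\|^2/4.$$
Subtract, sum over $t$, and divide by $\delta$. ∎

Assume first that $p>2$.

**Step 1: minimax duality.** We follow Abernethy et al. (2009). Let $\mathcal K$ be the set of all linear contractions from $\mathcal V$ to $\mathcal W$. It is convex and compact in the weak operator topology. For each $z=(x,y)\in\mathcal X\times\mathcal Y$, the map $g\mapsto\|g(x)-y\|^2$ is convex and lower semicontinuous on $\mathcal K$. Define the bounded functions
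$$U_T(z_{1:T})=-\inf_{f\in\mathcal F}\sum_t\ell_t(f(x_t)),\qquad U_{t-1}(z_{<t})=\min_{g\in\mathcal K}\sup_z\big(\|g(x)-y\|^2+U_t(z_{<t},z)\big).$$
Playing a minimizer in each round gives a linear learner with regret at most $U_0$.

Fan's (1953) minimax theorem allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided the function is convex and lower semicontinuous in the first variable and concave in the second. Apply it at each history, with finitely supported laws of $z$ as the second variable. For every $\gamma>0$ this gives a finitely supported random stream $z_t=(x_t,y_t)$ with
$$U_0\le\gamma+\mathbb E\sup_{f\in\mathcal F}\sum_t\big(\ell_t(\hat f_t(x_t))-\ell_t(f(x_t))\big).\tag{8}$$
Here $\hat f_t$ minimizes $\mathbb E_{t-1}\|g(x_t)-y_t\|^2$ over $g\in\mathcal K$, and $\mathbb E_{t-1}$ conditions on $z_{<t}$.

**Step 2: splitting the regret.** Put $\mu_t=\hat f_t(x_t)$ and $\xi_t=(y_t-\mu_t)/2$, both in $\mathcal Y$. Let $\varphi_t(f)=\langle\xi_t,f(x_t)-\mu_t\rangle$ and $\bar\varphi_t(f)=\mathbb E_{t-1}\varphi_t(f)$. Define $r_t,\bar r_t$ as in Lemma 2.

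The summand in (8) equals $4\varphi_t(f)-r_t(f)$. First-order optimality of $\hat f_t$ gives $\bar\varphi_t(f)\le0$ for all $f\in\mathcal K$. Hence, for $0<\delta\le1/132$,
$$4\varphi_t-r_t\le4\big(\varphi_t-\bar\varphi_t-\delta r_t-\delta\bar r_t\big)+4\delta\big(\bar r_t-32r_t\big).\tag{9}$$
By Lemma 2, the last term contributes at most $288\,\delta qT^{1-2/p}$ to (8).

**Step 3: symmetrization.** Generate the stream as follows. Given the past, draw two independent samples $z_t^+,z_t^-$ from the conditional law of $z_t$ given $z_{<t}$. Then draw an independent uniform sign $\sigma_t$, and set $z_t=z_t^{\sigma_t}$.

Given the entire stream $z_{1:T}$, the unused sample $z_t^{-\sigma_t}$ still has that conditional law. Let $\varphi_t^\pm,r_t^\pm$ denote the quantities of Step 2 evaluated at $z_t^\pm$. By Jensen's inequality,
$$\mathbb E\sup_{f\in\mathcal F}\sum_t\big(\varphi_t-\bar\varphi_t-\delta r_t-\delta\bar r_t\big)\le\mathbb E\sup_{f\in\mathcal F}\sum_t\big(\sigma_t\varphi_t^+-\delta r_t^+-\sigma_t\varphi_t^--\delta r_t^-\big)\le\frac{2R}\delta.$$
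The last step splits the supremum and applies Lemma 8 twice, with $\mathcal G_t$ generated by $z_{\le t}^\pm$ and $\sigma_{<t}$.

**Step 4: choosing $\delta$.** Combining (8) and (9), and letting $\gamma\to0$,
$$U_0\le\frac{8R}\delta+288\,\delta\,qT^{1-2/p}.$$
The choice $\delta=\min\{\frac1{132},\frac16\sqrt{R/(qT^{1-2/p})}\}$ gives the first bound. If $R=0$, let $\delta\to0$ instead.

Finally, if $p\le2$, then $\mathcal F\subseteq\mathcal F_{p'}$ for every $p'>2$. Choose $p'$ with $1-2/p'=1/\ln(eT)$. Then $qT^{1/q}\le e\ln(eT)$, and $96\sqrt{eR\ln(eT)}\le80(R+\ln(eT))$. This gives the second bound. ∎

## Appendix B. Proof of Theorem 6

For the upper bound, run the learner of Theorem 3(i) on the sample with $T=n$, and average its $n$ prediction maps. By convexity of the loss, the expected excess risk is at most the regret divided by $n$. This is the usual online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004).

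For the lower bound, let $m=6n$ and $b=\epsilon_m/\sqrt6$. The monotonicity properties of $\rho$ give
$$\tfrac1{12}\sqrt{\rho(n)/n}\le b\le\sqrt{\rho(n)/n},$$
so $bD\le1$. For $h\in\mathbb F_3^m$, let $\mathcal D_h$ be the law of $(\theta v_{i,h\cdot i},\ \zeta\psi_i)$. Here $i$ is uniform on $I_m=\mathbb F_3^m$ and independent of the pair $(\theta,\zeta)$ from Lemma 5. By Lemma 5(b), the risk of $f_h$ under $\mathcal D_h$ is at most $1-b/D$.

Draw $h$ uniformly. Let $i_1,\dots,i_n$ be the indices of the training examples, and let $i$ be the index of a test example. The sample depends on $h$ only through $h\cdot i_1,\dots,h\cdot i_n$. With probability at least $1-3^{-5n}$, the index $i$ lies outside the span of $i_1,\dots,i_n$. In that case $h\cdot i$ is uniform given $i$, the sample and the learner's randomness. By Lemma 5(a), the learner's expected risk is at least $1-3^{-5n}$.

Finally, $b/D\ge\rho(n)/(12n)\ge2\cdot3^{-5n}$. The expected excess risk, averaged over $h$, is therefore at least
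$$\frac bD-3^{-5n}\ge\frac b{2D}\ge\frac1{24D}\sqrt{\frac{\rho(n)}n}.$$
Some $\mathcal D_h$ attains at least this average. ∎
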